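\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
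\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{Optimal error exponents for the exponential de Finetti theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost-iid states owe their importance to the exponential de Finetti theorem. It says that after discarding $k$ out of $n+k$ exchangeable systems of fixed dimension, the rest is close to a mixture of almost-iid states with $r$ defects. The class of almost-iid states has recently been enlarged. Can the larger class, or a better proof, reduce the error? We show that for $k,r=o(n)$ and $kr/n=\omega(\log n)$ the optimal worst-case error is $\exp(-(1+o(1))kr/n)$. Renner's exponent is therefore optimal, including its constant, and this is already so for classical sources. In the same regime, a uniformly random bit string with $T\leq (n+k)/2$ ones has optimal exponent $\frac kn\min\{T,2r\}$, provided that $\liminf T/r>1$. In particular, balanced strings can be approximated with twice the known exponent. We also determine the worst-case exponent when $k$ and $r$ are linear in $n$, for local dimension at least five and a defect fraction below one half. For symmetric states with quantum side information, approximated by mixtures of pure almost-iid states, we find the exact worst-case error for all parameters.
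\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Conclusions from repeated experiments are usually drawn under the hypothesis that the systems involved are independent and identically distributed (iid). What an experimenter can enforce, by shuffling the systems, is only that their joint state is permutation-invariant. De Finetti theorems quantify the gap between these two properties. If $k$ out of $n+k$ systems of dimension $d$ in a permutation-invariant state are discarded, the remaining state is within $2d^2n/(n+k)$ of a mixture of iid states in trace norm~\cite{CKMR07}. The dependence on $n/(n+k)$ is optimal already for classical bits~\cite{DF80}, so a small error requires discarding nearly everything.

Renner's exponential de Finetti theorem~\cite{Renner05,Renner07} avoids this loss by tolerating $r$ defective systems, whose positions may be in superposition. For every symmetric unit vector $\ket{\Phi}\in(\C^d)^{\otimes n+k}$ it provides such almost-iid vectors $\ket{\Psi_\theta}$ and a probability measure $\nu$ with
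\begin{align}\label{eq_renner}
\norm{\tr_k[\proj{\Phi}]-\int\proj{\Psi_\theta}\,\nu(\di\theta)}_1\leq 3k^d\exp\Big(-\frac{k(r+1)}{n+k}\Big)\,.
\end{align}
K\"onig and Mitchison~\cite{KM09} gave a representation-theoretic proof with a sharper explicit error, and Ye, Bergh, and Datta~\cite{YBD26} recently turned the theorem into an operator inequality. All of these results are upper bounds. We are not aware of an earlier lower bound that shows how the error must depend on $r$.

Two observations of Mazzola, Sutter, and Renner~\cite{MSR26} suggest that there might be room for improvement. First, they introduced a larger class of mixed almost-iid states. The known proofs of~\eqref{eq_renner} make no use of this freedom. Second, they observed that the theorem fails if the defects sit at classically random positions (see also~\cite{Harrow13}). The counterexample is a uniformly random string with equally many zeros and ones. Superpositions of defects are thus needed even to describe a classical source, and one may ask how well they can do so.

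In this work we study the smallest possible error $\eps_d(n,k,r)$, in trace distance and for the worst permutation-invariant source, when all the almost-iid states of~\cite{MSR26} are allowed. For fixed $d\geq2$ and
\begin{align}\label{eq_regime}
k=o(n)\,,\qquad r=o(n)\,,\qquad \frac{kr}{n}=\omega(\log n)\,,
\end{align}
we prove that
\begin{align}\label{eq_intro_main}
\eps_d(n,k,r)=\exp\Big(-\big(1+o(1)\big)\frac{kr}{n}\Big)\,.
\end{align}
The first two conditions in~\eqref{eq_regime} say that almost all systems are kept and almost none is defective. The third makes polynomial prefactors irrelevant.

The lower bound comes from an analysis of classical binary sources. For a uniformly random string with $T\leq(n+k)/2$ ones the error is zero if $T\leq r$. If~\eqref{eq_regime} holds and $\liminf T/r>1$, we show that the optimal error is
\begin{align}\label{eq_intro_types}
\exp\Big(-\big(1+o(1)\big)\frac kn\min\{T,2r\}\Big)\,.
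\end{align}
The hardest strings thus have only slightly more ones than there are defects. For the balanced strings considered in~\cite{MSR26}, in contrast, the exponent of~\eqref{eq_renner} can be doubled. With $k=n^{3/4}$ and $r=\sqrt n$, for instance, their optimal error is $\exp(-(2+o(1))n^{1/4})$. The precise statement is Theorem~\ref{thm_types}. Both directions rest on a correspondence between the statistics of almost-iid states and nonnegative band-limited functions.

Before that, in Section~\ref{sec_side}, we consider symmetric sources that are entangled with a reference system. There the optimal worst-case error of approximations by pure almost-iid states can be computed exactly for all $n$, $k$, $r$, and $d$. Section~\ref{sec_worst} combines the two analyses. It contains the proof of~\eqref{eq_intro_main}, the optimal exponent for $k$ and $r$ linear in $n$ (for $d\geq5$ and $r/n$ bounded by a constant below $1/2$), and two open questions.

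%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost-iid approximations}
Throughout, $n,k\geq1$, $0\leq r<n$, and $N:=n+k$. Hilbert spaces are finite-dimensional and logarithms are natural. The symmetric subspace $\Sym^m(\C^d)$ has dimension $D_m:=\binom{m+d-1}{d-1}$, and its projector is $D_m\int\proj{\vartheta}^{\otimes m}\di\vartheta$, where $\di\vartheta$ is the uniform probability measure on unit vectors.

For a unit vector $\ket\theta$ of a single system, the number of defects is the observable
\begin{align}
\hat r_\theta:=\sum_{i=1}^n\big(\id-\proj\theta\big)_i\,.
\end{align}
Let $P_\theta$ be its spectral projector for the eigenvalues $0,\dots,r$. The range of $P_\theta$ is spanned by the vectors that equal $\ket\theta$ on some $n-r$ systems and are arbitrary on the others. On an iid vector $\ket\vartheta^{\otimes n}$, the number of defects has the binomial distribution $\Bin(n,1-|\braket{\theta|\vartheta}|^2)$.

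\begin{definition}[Approximating sets]\label{def_sets}
Let $R$ be a reference system, possibly trivial.
\begin{enumerate}[(i)]
\item $\cP_r$ is the closed convex hull of the pure states in $\big(P_\theta\,\Sym^n(\cH_A)\big)\otimes\cH_R$, where $\ket\theta\in\cH_A$ is arbitrary.
\item $\cA_r$ is the closed convex hull of the states on $A_1^nR$ that have an extension to $A_1^nE_1^nR$ supported on the range of $P_\theta\otimes\id_R$, where $E$ and $\ket\theta\in\cH_{AE}$ are arbitrary.
\end{enumerate}
\end{definition}

Clearly $\cP_r\subseteq\cA_r$. For trivial $R$, the set $\cP_r$ is the one used in~\eqref{eq_renner}, and $\cA_r$ consists of the mixtures of the generalized almost-iid states of~\cite{MSR26}. We write $\Delta(\rho,\cA_r):=\inf_{\tau\in\cA_r}\frac12\norm{\rho-\tau}_1$, and similarly for $\cP_r$. Definition~2.1 of~\cite{MSR26} additionally asks for a permutation-invariant extension. This does not change the distance from a permutation-invariant $\rho$, because $\tau$ can be symmetrized. The quantity discussed in the introduction is
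\begin{align}
\eps_d(n,k,r):=\sup\big\{\Delta(\tr_k[\rho],\cA_r):\ \rho\text{ a permutation-invariant state on }(\C^d)^{\otimes N}\big\}\,.
\end{align}

For qubits, let $\ket t\in\Sym^m(\C^2)$ be the Dicke state, that is, the uniform superposition of the strings with $t$ ones. The \emph{weight distribution} of a state is the distribution of $\hat t:=\sum_i\proj1_i$.

\begin{example}\label{ex_two}
Let $\ket\Psi=\sum_t\Psi_t\ket t$ be a unit vector in $P_\theta\,\Sym^n(\C^2)$. It gives rise to two further states with weight distribution $|\Psi_t|^2$.
\begin{enumerate}[(a)]
\item Averaging over the rotations $\ee^{\ii\phi\hat t}$ gives $\sum_t|\Psi_t|^2\proj t\in\cP_r$.
\item Applying $\ket x_A\mapsto\ket x_A\ket x_E$ to every system and tracing out $E_1^n$ gives a classical permutation-invariant state in $\cA_r$. If both amplitudes of $\ket\theta$ are nonzero, this is an iid distribution multiplied by $|g(t)|^2$, for a polynomial $g$ of degree at most $r$ in the weight.
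\end{enumerate}
\end{example}

We denote the probabilities of $\Bin(m,y)$ by $b_{m,y}(t)$, and set $\ket{\vartheta_{y,\phi}}:=\sqrt{1-y}\ket0+\sqrt y\,\ee^{\ii\phi}\ket1$. Then
\begin{align}\label{eq_coherent}
\ket{\vartheta_{y,\phi}}^{\otimes m}=\sum_t\sqrt{b_{m,y}(t)}\,\ee^{\ii\phi t}\ket t
\qquad\text{and}\qquad
1-|\braket{\vartheta_{y,\phi}|\vartheta_{y,\phi'}}|^2=4y(1-y)\sin^2\frac{\phi-\phi'}2\,.
\end{align}
We will also use the Chernoff bounds for a binomial variable $B$ with mean $\mu$,
\begin{align}\label{eq_chernoff}
\PP[B\geq\mu+a]\leq\ee^{-\frac{a^2}{2(\mu+a)}}\qquad\text{and}\qquad\PP[B\leq\mu-a]\leq\ee^{-\frac{a^2}{2\mu}}\qquad\text{for }a>0\,.
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential de Finetti theorem with side information}\label{sec_side}
In this section we compute the optimal error when the source may be entangled with a reference. It is a tail probability of a beta-binomial distribution. For $d\geq2$, draw $x\sim\mathrm{Beta}(d-1,k+1)$ and define
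\begin{align}\label{eq_delta}
\delta_d(n,k,r):=\PP[\Bin(n,x)>r]=\frac{D_k}{D_N}\sum_{i=r+1}^n\binom{i+d-2}{i}\,h(i)\,,
\qquad h(i):=\binom ni\Big/\binom Ni\,.
\end{align}
The function $h$ is decreasing, and for $d=2$ the sum telescopes. Hence
\begin{align}\label{eq_delta_bounds}
\delta_d(n,k,r)\leq(n+1)^{d-1}h(r+1)\qquad\text{and}\qquad\delta_2(n,k,r)=\binom n{r+1}\Big/\binom{N+1}{r+1}\,.
\end{align}

\begin{theorem}[Exact error]\label{thm_side}
Let $d\geq2$ and $\delta:=\delta_d(n,k,r)$. For a unit vector $\ket\Phi\in\Sym^N(\C^d)\otimes\cH_R$, let $\rho:=\tr_k[\proj\Phi]$ and let $\Pi$ be the projector onto the support of $\rho$.
\begin{enumerate}[(i)]
\item There exists $\tau\in\cP_r$ with $\tau\geq(1-\delta)\rho$.
\item If the marginal of $\ket\Phi$ on $\Sym^N(\C^d)$ is maximally mixed, then $\tr[\Pi\tau]\leq1-\delta$ for all $\tau\in\cP_r$.
\item If, in addition, $r+1\leq n/2$, then $\tr[\Pi\tau]\leq1-\delta/n$ for all $\tau\in\cA_r$.
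\end{enumerate}
In particular, the maximum of $\Delta(\rho,\cP_r)$ over all $R$ and $\ket\Phi$ equals $\delta$.
\end{theorem}

Part (i) is essentially known. Its proof combines the argument of~\cite{KM09} with the operator form of~\cite{YBD26}, and we include it because the exact constant matters here. The new statements are the converses (ii) and (iii).

\begin{proof}
(i) The operator $K:=D_k\int P_\theta\otimes\proj\theta^{\otimes k}\di\theta$ commutes with all $U^{\otimes N}$ and preserves $\Sym^n\otimes\Sym^k$. The irreducible representation $\Sym^N$ occurs exactly once in this product, so $K$ acts on it as a scalar $c$. To find $c$, evaluate $K$ on $\ket0^{\otimes N}$. Under the measure $D_k|\braket{0|\theta}|^{2k}\di\theta$, the variable $1-|\braket{0|\theta}|^2$ has distribution $\mathrm{Beta}(d-1,k+1)$. Thus $c=1-\delta$.

Let $\ket{\psi_\theta}:=\sqrt{D_k}\bra\theta^{\otimes k}\ket\Phi$. Then $\int\proj{\psi_\theta}\di\theta=\rho$ and $\int P_\theta\proj{\psi_\theta}\di\theta=\tr_k[K\proj\Phi]=c\rho$. Hence $\tau:=c^{-1}\int P_\theta\proj{\psi_\theta}P_\theta\,\di\theta$ is a state in $\cP_r$, and
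\begin{align}
0\leq\int(P_\theta-c)\proj{\psi_\theta}(P_\theta-c)\,\di\theta=c\,\tau-c^2\rho\,.
\end{align}

(ii) The marginal of $\ket\Phi$ on the discarded systems is maximally mixed on $\Sym^k$. The unit vectors in the support of $\rho$ are therefore the vectors $\sqrt{D_k}\braket{\chi|\Phi}$ with $\ket\chi\in\Sym^k$ of unit length. Fix an orthonormal basis of $\C^d$ and a set $L$ of strings of length $n$, and let $\Lambda$ be the projector onto the span of the corresponding basis vectors. Then
\begin{align}\label{eq_overlap}
\norm{\Lambda\Pi}_\infty^2=\max_\chi D_k\int\big|\bra\chi\big(\ket{\vartheta}^{\otimes k}\big)\big|^2\,\tr\big[\Lambda\proj\vartheta^{\otimes n}\big]\,\di\vartheta\,.
\end{align}
The trace does not depend on the phases of the amplitudes of $\ket\vartheta$. The quadratic form in $\chi$ is thus diagonal in the basis of occupation numbers $j=(j_0,\dots,j_{d-1})$, where $\sum_a j_a=k$. This gives
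\begin{align}\label{eq_urn}
\norm{\Lambda\Pi}_\infty^2=\max_j\PP_j[X_1^n\in L]\,.
\end{align}
Here, under $\PP_j$, one draws a probability vector from the Dirichlet distribution with parameters $(j_a+1)_a$ and then samples $X_1,\dots,X_n$ independently from it.

Let $t_a$ be the number of occurrences of the symbol $a$ in $X_1^n$. Under $\PP_j$, the variable $n-t_a$ is binomial with a parameter drawn from $\mathrm{Beta}(k-j_a+d-1,j_a+1)$. This distribution is stochastically smallest for $j_a=k$, so
\begin{align}\label{eq_tail}
\PP_j[n-t_a>r]\geq\delta\qquad\text{for all }j\text{ and }a\,.
\end{align}
Choosing a basis that contains $\ket\theta$, we obtain $\norm{P_\theta\Pi}_\infty^2\leq1-\delta$ from~\eqref{eq_urn}. This proves (ii).

(iii) Consider an extension as in Definition~\ref{def_sets}~(ii), and measure $E_1^n$ in a Schmidt basis of $\ket\theta_{AE}$. On each system without a defect, the outcome determines the state of $A$, which is a vector of the matching Schmidt basis. Every conditional state is therefore supported on the strings within Hamming distance $r$ of some string $y$. By~\eqref{eq_urn}, it suffices to show that $\PP_j[d_H(X_1^n,y)>r]\geq\delta/n$.

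Let $w$ be the empirical distribution of $y$ and let $a$ be its most frequent symbol. Given the counts $t=(t_x)_x$, the string $X_1^n$ is uniformly distributed, and its expected number of agreements with $y$ is
\begin{align}
\sum_xw_xt_x\leq\max\Big\{t_a,\frac n2\Big\}\,.
\end{align}
For $w_a\leq1/2$ this is immediate. For $w_a>1/2$ the sum is at most $w_at_a+(1-w_a)(n-t_a)$, which is a convex combination of $t_a$ and $n/2$. Consequently, $n-t_a>r$ implies $\E[d_H|t]\geq r+1$. Since $d_H\leq n$, this forces $\PP[d_H>r|t]\geq1/n$. Together with~\eqref{eq_tail}, the claim follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost-iid approximations of binary sources}\label{sec_types}
Without a reference system, an approximation can be tailored to the source, and the argument above no longer applies. We now consider the extreme points of the set of exchangeable binary distributions, together with their coherent versions.

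\begin{theorem}[Binary sources]\label{thm_types}
Assume~\eqref{eq_regime}, and let $T\leq N/2$ satisfy $\liminf T/r>1$. Let $\rho_T$ be either the uniform distribution on the $N$-bit strings with $T$ ones or the Dicke state $\proj T$, regarded as a state on $(\C^d)^{\otimes N}$ for some $d\geq2$. Then
\begin{align}
-\log\Delta\big(\tr_k[\rho_T],\cA_r\big)=\big(1+o(1)\big)\,\frac kn\,\min\{T,2r\}\,.
\end{align}
The exponent is attained by a classical state in the first case, and by a state in $\cP_r$ in the second.
\end{theorem}

For $T\leq r$ the distance is zero, since all ones can be treated as defects. In both cases of the theorem, the weight distribution of $\tr_k[\rho_T]$ is hypergeometric. With $q:=T/N$ it reads
\begin{align}\label{eq_hyp}
p(t)=\frac{\binom nt\binom k{T-t}}{\binom NT}=\frac{b_{n,q}(t)\,b_{k,q}(T-t)}{b_{N,q}(T)}\,.
\end{align}

The main difficulty in the converse is that $\cA_r$ contains mixtures over all $\ket\theta$, so we need constraints that hold for all of them at once. We will show that, near $T$, the weight distribution of any state in $\cA_r$ is close to the restriction to the integers of a band-limited function that is nonnegative on the whole real line. The distribution $p$ violates this in two ways, which account for the two terms in the minimum. It contains frequencies outside the band. Moreover, it vanishes for $t>T$, and its band-limited interpolation changes sign at $T+1$.

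The idea of testing a sum of squares at a non-integer Hamming weight goes back to Grigoriev's lower bound for the knapsack problem~\cite{Grigoriev01} (see also~\cite{LPWY16}). Here the test has to be bounded, and it has to work for all underlying iid states simultaneously.

\subsection{Band-limited sequences}
Let $\sinc(x):=\sin(\pi x)/(\pi x)$. For $\phi_0\in(0,\pi)$, let $\cC(\phi_0)\subset\ell^1(\Z)$ be the closed convex cone generated by the sequences $|v(t)|^2$ with
\begin{align}
v(t)=\int_J\hat v(\phi)\,\ee^{\ii\phi t}\,\di\phi\,,
\end{align}
where $J\subset\R$ is an interval of length at most $\phi_0$ and $\hat v\in L^2(J)$. The cone is invariant under integer shifts. Every $G\in\cC(\phi_0)$ satisfies
\begin{align}\label{eq_tests}
\sum_{t\in\Z}G(t)\,\ee^{\ii\phi_0t}=0
\qquad\text{and}\qquad
\sum_{t\in\Z}G(t)\sinc(t_0-t)\geq0\quad\text{for all }t_0\in\R\,.
\end{align}
It suffices to check this for $G=|v|^2$. The first relation follows from Parseval's identity, because $J$ and $J+\phi_0$ meet in a null set modulo $2\pi$. For the second, note that $|v|^2$, as a function on $\R$, has its spectrum in $[-\phi_0,\phi_0]$. By the sampling theorem the sum equals $|v(t_0)|^2$.

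\begin{proposition}[Statistics of almost-iid states are band-limited]\label{prop_band}
Let $k,r=o(n)$, $T\leq N/2$, and $q=T/N$. Fix $\gamma\in(0,\frac14)$, let $I:=[(1-\gamma)T,T]$, and suppose that $\phi_0\in(0,\pi)$ satisfies
\begin{align}\label{eq_phi0}
\sin^2\frac{\phi_0}2=\frac{1+\gamma}{(1-2\gamma)^2}\,\frac r{T(1-q)}\,.
\end{align}
Then, for all sufficiently large $n$, the following holds. For the weight distribution $p'$ of any state in $\cA_r$ there exists $G\in\cC(\phi_0)$ with
\begin{align}\label{eq_band}
\norm{p'-G}_1\leq p'(\Z\setminus I)+3(n+1)\,\ee^{-\gamma^2r/8}\,.
\end{align}
\end{proposition}

For the direct part we need a way back from band-limited functions to amplitudes. It is provided by a classical continuous analogue of the Fej\'er--Riesz theorem.

\begin{fact}[Boas--Kac~\cite{BK45}]\label{fact_BK}
Let $G\geq0$ be a continuous integrable function on $\R$ whose Fourier transform vanishes outside $[-a,a]$. Then $G=|w|^2$ for a function $w(t)=\int_{-a/2}^{a/2}\hat w(\phi)\ee^{\ii\phi t}\di\phi$ with $\hat w\in L^2$.
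\end{fact}

\subsection{Proof of Proposition~\ref{prop_band}}
We first reduce to symmetric states of qubits. Given $\ket\theta_{AE}$, choose unit vectors $\ket{e_1}$ in the range and $\ket{e_0}$ in the kernel of $\proj1_A\otimes\id_E$ such that $\ket\theta\in\cK:=\mathrm{span}\{\ket{e_0},\ket{e_1}\}$. Complete them to an eigenbasis of $\proj1_A\otimes\id_E$. We decompose $\cH_{AE}^{\otimes n}$ into orthogonal sectors that are invariant under both $\hat t$ and $\hat r_\theta$.

To this end, fix which systems lie in $\cK^\perp$, and fix their basis states. If there are $j$ such systems, they contribute $j$ to $\hat r_\theta$ and at most $j$ to $\hat t$. Under $\mathrm U(2)$, the remaining space $\cK^{\otimes n-j}$ decomposes into copies of $\det^{\,l}\otimes\,\Sym^m(\cK)$ with $m=n-j-2l$. The factor $\det^{\,l}$, which describes $l$ singlets, contributes $l$ to both observables. Setting $u:=j+l$, we conclude that the weight distribution of a state supported on the range of $P_\theta$ is a mixture of distributions
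\begin{align}\label{eq_sector}
p'(t)=|\Psi_{t-u'}|^2\,,\qquad 0\leq u'\leq u\leq r\,,\qquad n-2u\leq m\leq n\,,
\end{align}
where $\ket\Psi=\sum_t\Psi_t\ket t\in\Sym^m(\C^2)$ is a unit vector with at most $r-u$ defects relative to a qubit state $\ket\theta$. The cone $\cC(\phi_0)$ is convex and the right-hand side of~\eqref{eq_band} is affine in $p'$. It is therefore enough to treat~\eqref{eq_sector}.

Define $x$ and $Y=[y_-,y_+]$ by
\begin{align}
mx=(1+\gamma)r-u\,,\qquad my_-=(1-2\gamma)T-u\,,\qquad my_+=(1+\gamma)T\,.
\end{align}
Equation~\eqref{eq_phi0} implies $(1+\gamma)r<(1-2\gamma)T$. Since $m/N\to1$ and $q\leq1/2$, we also have $1-y_+\geq(1-2\gamma)(1-q)$ for large $n$. Hence, for all $y\in Y$,
\begin{align}\label{eq_ratio}
\frac x{y(1-y)}\leq\frac{(1+\gamma)r-u}{(1-2\gamma)T-u}\cdot\frac1{(1-2\gamma)(1-q)}\leq\sin^2\frac{\phi_0}2\,.
\end{align}

Fix $y\in Y$ and let $J_y$ be the set of angles $\phi$ with $1-|\braket{\theta|\vartheta_{y,\phi}}|^2\leq x$. The squared overlap is a constant plus a multiple of a shifted cosine, so $J_y$ is an arc of the circle, possibly empty. For $\phi,\phi'\in J_y$, the triangle inequality for the trace distance and~\eqref{eq_coherent} give $y(1-y)\sin^2\frac{\phi-\phi'}2\leq x$. By~\eqref{eq_ratio}, the arc contains no antipodal points and has length at most $\phi_0$.

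Next consider the function
\begin{align}
A_y(\phi):=\bra{\vartheta_{y,\phi}}^{\otimes m}\ket\Psi\overset{\eqref{eq_coherent}}{=}\sum_t\sqrt{b_{m,y}(t)}\,\Psi_t\,\ee^{-\ii\phi t}\,.
\end{align}
Because $\ket\Psi$ has at most $r-u$ defects, we find for $\phi\notin J_y$
\begin{align}
|A_y(\phi)|^2\leq\PP[\Bin(m,x)\leq r-u]\overset{\eqref{eq_chernoff}}{\leq}\ee^{-\gamma^2r/4}\,.
\end{align}
Let $v_y(t):=\frac1{2\pi}\int_{J_y}A_y(\phi)\ee^{\ii\phi t}\di\phi$. By Parseval's identity, the sequences $v_y(t)$ and $\sqrt{b_{m,y}(t)}\,\Psi_t$ have $\ell^2$-norm at most one and $\ell^2$-distance at most $\ee^{-\gamma^2r/8}$. The Cauchy--Schwarz inequality then yields
\begin{align}\label{eq_one_circle}
\sum_{t\in\Z}\Big||v_y(t)|^2-b_{m,y}(t)|\Psi_t|^2\Big|\leq2\,\ee^{-\gamma^2r/8}\,.
\end{align}

It remains to remove the factor $b_{m,y}$, which we do by integrating over $y$. Let
\begin{align}
G(t):=(m+1)\int_Y|v_y(t-u')|^2\,\di y\qquad\text{and}\qquad\lambda(t):=(m+1)\int_Yb_{m,y}(t-u')\,\di y\,.
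\end{align}
Then $G\in\cC(\phi_0)$, and~\eqref{eq_one_circle} gives $\norm{G-\lambda p'}_1\leq2(n+1)\ee^{-\gamma^2r/8}$. We have $0\leq\lambda\leq1$, because $(m+1)\int_0^1b_{m,y}(t')\di y=1$ for $0\leq t'\leq m$. For $t\in I$ we have $my_-+\gamma T\leq t-u'\leq my_+-\gamma T$, so~\eqref{eq_chernoff} implies $b_{m,y}(t-u')\leq\ee^{-\gamma^2T/4}$ for all $y\notin Y$. Hence $1-\lambda(t)\leq(n+1)\ee^{-\gamma^2T/4}$ on $I$. As $T>r$, this proves~\eqref{eq_band}.\qed

\subsection{Proof of Theorem~\ref{thm_types}}
We prove the converse and the direct part separately. In both, $\gamma>0$ is a small constant that is sent to zero after $n\to\infty$. By~\eqref{eq_regime},
\begin{align}\label{eq_scales}
\log n=o\Big(\frac{kr}n\Big)\qquad\text{and}\qquad\frac{kr}n=o(r)\,.
\end{align}

\paragraph{(i) Converse part.}
Let $S$ be the number of ones among the discarded systems, so that $\PP[S=s]=p(T-s)$. By Lemma~\ref{lem_bernoulli}, $S$ is a sum of independent Bernoulli variables, whose parameters $\alpha_j$ satisfy
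\begin{align}\label{eq_alphas}
\sum_j\alpha_j=kq\,,\qquad\sum_j\alpha_j(1-\alpha_j)\leq kq(1-q)\,,\qquad\alpha_j\leq\frac{4(k+T)}n\,.
\end{align}
The function $T(1-T/N)$ is increasing for $T\leq N/2$. Since $\liminf T/r>1$ and $r=o(n)$, Equation~\eqref{eq_phi0} thus has a solution $\phi_0\in(0,\pi)$ for small $\gamma$ and large $n$.

Let $\tau\in\cA_r$ have trace distance $\eps$ from $\tr_k[\rho_T]$, and let $p'$ be its weight distribution. Then $\norm{p-p'}_1\leq2\eps$ and $p'(\Z\setminus I)\leq\eps+\PP[S>\gamma T]$. As $kq=o(T)$, we have $\PP[S>\gamma T]\leq\ee^{-\gamma T}\E[\ee^S]\leq\ee^{-\gamma T+2kq}\leq\ee^{-\gamma T/2}$. Proposition~\ref{prop_band} therefore provides $G\in\cC(\phi_0)$ with
\begin{align}\label{eq_pG}
\norm{p-G}_1\leq3\eps+4(n+1)\,\ee^{-\gamma^2r/8}\,.
\end{align}

We now apply the two tests in~\eqref{eq_tests}. The first gives
\begin{align}
\norm{p-G}_1\geq\big|\E[\ee^{-\ii\phi_0S}]\big|=\prod_j\Big(1-4\alpha_j(1-\alpha_j)\sin^2\frac{\phi_0}2\Big)^{1/2}\,.
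\end{align}
By~\eqref{eq_phi0} and~\eqref{eq_alphas}, we have $\alpha_j\sin^2(\phi_0/2)=O((k+r)/n)=o(1)$ uniformly in $j$. Hence
\begin{align}\label{eq_first}
-\log\norm{p-G}_1\leq\big(2+o(1)\big)kq(1-q)\sin^2\frac{\phi_0}2=\big(1+o(1)\big)\frac{1+\gamma}{(1-2\gamma)^2}\,\frac{2kr}n\,.
\end{align}

If $T\leq2r$, we use the second test with $t_0=T+\frac32$. We have
\begin{align}
\sum_tp(t)\sinc(t_0-t)=-\frac1\pi\,\E\bigg[\frac{(-1)^S}{S+3/2}\bigg]=-\frac1\pi\int_0^1\sqrt y\,\prod_j\big(1-\alpha_j(1+y)\big)\,\di y\,.
\end{align}
Now $\max_j\alpha_j=o(1)$. The product is therefore positive on $[0,1]$, and at least $\exp(-(1+o(1))(1+y)kq)$. Since $kq\to\infty$, we may restrict the integral to $y\leq1/(kq)$. Using $|\sinc|\leq1$, we obtain
\begin{align}\label{eq_second}
\norm{p-G}_1\geq\frac2{3\pi}(kq)^{-3/2}\,\ee^{-(1+o(1))(kq+1)}=\exp\Big(-\big(1+o(1)\big)\frac{kT}n\Big)\,.
\end{align}
By~\eqref{eq_scales}, the last term of~\eqref{eq_pG} is negligible compared with the lower bounds on $\norm{p-G}_1$ in~\eqref{eq_first} and~\eqref{eq_second}. Letting $\gamma\to0$ shows that $-\log\Delta(\tr_k[\rho_T],\cA_r)\leq(1+o(1))\frac kn\min\{T,2r\}$.

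\paragraph{(ii) Direct part.}
By Example~\ref{ex_two}, it suffices to find a unit vector in some $P_\theta\,\Sym^n(\C^2)$ whose weight distribution is close to $p$. In view of~\eqref{eq_hyp}, we approximate $b_{k,q}$ by the squared modulus of a band-limited function.

Let $\xi_1:=(1-3\gamma)r/n$ and $\xi_2:=(1-2\gamma)r/n$. For large $n$ we have $\xi_2<q(1-q)$, so there are angles $0<\phi_1<\phi_2<\pi$ with
\begin{align}
q(1-q)\sin^2\frac{\phi_i}2=\xi_i\qquad\text{for }i=1,2\,.
\end{align}
They satisfy $\phi_2-\phi_1\geq\gamma r/n$. For $a\in(0,\pi]$ and $s\in\R$, define the real function
\begin{align}\label{eq_F}
F_a(s):=\frac1{2\pi}\int_{-a}^a\big(1-q+q\ee^{\ii\phi}\big)^k\,\ee^{-\ii\phi s}\,\di\phi\,.
\end{align}
The function $F_\pi$ agrees with $b_{k,q}$ on the integers, and $F_\pi\geq-(N+1)(1-q)^k$ on $\R$ by Lemma~\ref{lem_interpolation}. For $\phi_1\leq|\phi|\leq\pi$, the integrand has modulus at most $(1-4\xi_1)^{k/2}\leq\ee^{-2k\xi_1}$. With
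\begin{align}\label{eq_eta}
\eta:=(N+1)(1-q)^k+\ee^{-2k\xi_1}
\end{align}
we thus have $F_{\phi_1}+\eta\geq0$ on $\R$ and $|F_{\phi_1}-b_{k,q}|\leq\eta$ on $\Z$. Note that $\eta\geq\ee^{-2kr/n}$ and $N\eta\to0$.

Let $M:=\ee^{3kr/n}$ and
\begin{align}
G(t):=\big(F_{\phi_1}(T-t)+\eta\big)\sinc^2\Big(\frac{T-t}M\Big)\,.
\end{align}
This function is nonnegative and has integral at most $2M$. By~\eqref{eq_scales}, for large $n$ we have $\phi_1+2\pi/M\leq\phi_2$ and $(\pi N/M)^2\leq\eta$. The first inequality shows that the spectrum of $G$ lies in $[-\phi_2,\phi_2]$. The second, together with $1-\sinc^2(x)\leq(\pi x)^2$, shows that
\begin{align}\label{eq_G_close}
|G(t)-b_{k,q}(T-t)|\leq4\eta\qquad\text{for }t=0,\dots,n\,.
\end{align}
Fact~\ref{fact_BK} gives $G=|w|^2$ with $\hat w$ supported on $[-\phi_2/2,\phi_2/2]$. By Plancherel's theorem, $\norm{\hat w}_1^2\leq\pi\norm{\hat w}_2^2\leq M$. Now define
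\begin{align}
\ket\Psi:=\frac1{\sqrt{b_{N,q}(T)}}\int\hat w(\phi)\ket{\vartheta_{q,\phi}}^{\otimes n}\,\di\phi\overset{\eqref{eq_coherent}}{=}\sum_t\sqrt{\frac{b_{n,q}(t)}{b_{N,q}(T)}}\;w(t)\ket t\,.
\end{align}
Since $T$ is a mode of $\Bin(N,q)$, we have $b_{N,q}(T)\geq1/(N+1)$. Equations~\eqref{eq_hyp} and~\eqref{eq_G_close} therefore yield
\begin{align}\label{eq_weights}
\sum_t\big||\Psi_t|^2-p(t)\big|\leq4(N+1)\eta\,.
\end{align}

It remains to count defects. Let $c:=\cos(\phi_2/2)$ and let $\ket\theta$ be the unit vector proportional to $\sqrt{1-q}\ket0+c\sqrt q\ket1$. For $|\phi|\leq\phi_2/2$ we have $|\ee^{\ii\phi}-c|^2\leq1-c^2$. Hence, for large $n$,
\begin{align}
1-|\braket{\theta|\vartheta_{q,\phi}}|^2=\frac{q(1-q)\,|\ee^{\ii\phi}-c|^2}{1-q(1-c^2)}\leq\frac{\xi_2}{1-2\xi_2}\leq(1-\gamma)\frac rn\,.
\end{align}
The triangle inequality then gives
\begin{align}
\norm{(\id-P_\theta)\ket\Psi}\overset{\eqref{eq_chernoff}}{\leq}\sqrt{(N+1)M}\;\ee^{-\gamma^2r/4}\overset{\eqref{eq_scales}}{\leq}\eta\,.
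\end{align}
By~\eqref{eq_weights}, the normalization of $P_\theta\ket\Psi$ thus has a weight distribution within $O(N\eta)$ of $p$. Inserting~\eqref{eq_eta} and letting $\gamma\to0$ completes the proof.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the exponential de Finetti theorem}\label{sec_worst}
We now return to the worst-case error without side information. Every permutation-invariant state on $(\C^d)^{\otimes N}$ has a purification in $\Sym^N(\C^d\otimes\C^d)$~\cite[Lemma~II.5]{CKMR07}. Applying Theorem~\ref{thm_side}~(i) to it and tracing out the purifying systems gives
\begin{align}\label{eq_upper}
\eps_d(n,k,r)\leq\delta_{d^2}(n,k,r)\overset{\eqref{eq_delta_bounds}}{\leq}(n+1)^{d^2-1}h(r+1)\,.
\end{align}
We show that the exponent of this bound is optimal in two regimes.

\subsection{Sublinear parameters}
\begin{theorem}\label{thm_sublinear}
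Let $d\geq2$ be fixed and assume~\eqref{eq_regime}. Then
\begin{align}
-\log\eps_d(n,k,r)=\big(1+o(1)\big)\frac{kr}n\,.
\end{align}
The same holds if the supremum defining $\eps_d$ is restricted to classical binary sources.
\end{theorem}
\begin{proof}
One direction follows from~\eqref{eq_upper}, because $h(r+1)\leq(n/N)^{r}\leq\ee^{-kr/N}$. For the other, apply Theorem~\ref{thm_types} with $T=\lceil(1+\beta)r\rceil$ for a constant $\beta\in(0,1)$. This gives $-\log\eps_d\leq(1+\beta+o(1))kr/n$, and $\beta$ can be chosen arbitrarily small.
\end{proof}

\subsection{Linear parameters}
If $k$ is linear in $n$, the error term in Proposition~\ref{prop_band} is no longer negligible. We can instead use Theorem~\ref{thm_side}, after storing the reference system in a few systems of the source itself. This requires three additional dimensions.

\begin{theorem}\label{thm_linear}
Let $d\geq5$ and $\ell:=\lceil\sqrt{2N}\rceil$, and suppose that $r+1\leq(n-\ell)/2$. Then
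\begin{align}\label{eq_sandwich}
\frac1{2n}\,h(r+\ell+1)\leq\eps_d(n,k,r)\leq(n+1)^{d^2-1}h(r+1)\,.
\end{align}
In particular, for fixed $d\geq5$, $k=O(n)$, and $\limsup r/n<1/2$,
\begin{align}\label{eq_linear}
-\log\eps_d(n,k,r)=\log\binom{n+k}r-\log\binom nr+O(\sqrt n)\,.
\end{align}
\end{theorem}
\begin{proof}
The upper bound is~\eqref{eq_upper}. For the lower bound, write $\C^d=\C^2\oplus\C^{d-2}$ and call a system \emph{marked} if it lies in the second summand. We have $\dim\Sym^\ell(\C^{d-2})\geq\binom{\ell+2}2\geq N+1$. Hence there is a unit vector
\begin{align}
\ket{\Phi'}\in\Sym^{N-\ell}(\C^2)\otimes\Sym^\ell(\C^{d-2})
\end{align}
whose marginal on the first factor is maximally mixed. For a set $L$ of $\ell$ positions, let $\ket{\Phi'_L}\in(\C^d)^{\otimes N}$ be this vector with its second factor placed on $L$. Our source is the symmetric unit vector $\ket\Phi:=\binom N\ell^{-1/2}\sum_L\ket{\Phi'_L}$. Let $\rho:=\tr_k[\proj\Phi]$.

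For $L\subseteq\{1,\dots,n\}$ of size $\ell$, let $Q_L$ be the projector onto the event that, among the $n$ remaining systems, exactly those in $L$ are marked. We regard its range as $n-\ell$ qubits together with a reference $\cH_R=(\C^{d-2})^{\otimes\ell}$. Then $Q_L\rho Q_L=\binom N\ell^{-1}\tr_k[\proj{\Phi'}]$. Let $\Pi_L\leq Q_L$ be the projector onto the support of this operator.

If $\tau\in\cA_r$, then $Q_L\tau Q_L$ is a nonnegative multiple of a state in the set $\cA_r$ for $n-\ell$ qubits with reference $R$. Indeed, on each unmarked system without a defect, $Q_L$ replaces $\ket\theta$ by its projection onto $\C^2\otimes\cH_E$. If that projection vanishes, then so does the contribution of $\ket\theta$, because $n-\ell>r$. Theorem~\ref{thm_side}~(iii) therefore gives $\tr[\Pi_L\tau]\leq(1-\delta')\tr[Q_L\tau]$ with $\delta':=\delta_2(n-\ell,k,r)/n$.

The observable $W:=\sum_L\big(\Pi_L-(1-\delta')Q_L\big)$ thus satisfies $\tr[W\tau]\leq0$. Its spectrum lies in an interval of length one, so
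\begin{align}
\frac12\norm{\rho-\tau}_1\geq\tr[W\rho]=h(\ell)\,\delta'\overset{\eqref{eq_delta_bounds}}{=}\frac1n\,\frac{N-\ell-r}{N-\ell+1}\,h(r+\ell+1)\geq\frac1{2n}\,h(r+\ell+1)\,.
\end{align}
This proves~\eqref{eq_sandwich}. Under the additional assumptions, the ratios $h(i+1)/h(i)=(n-i)/(N-i)$ are bounded away from zero for $i\leq r+\ell$, which gives~\eqref{eq_linear}.
\end{proof}

Two cases are not covered by our arguments.

\begin{question}
Does~\eqref{eq_linear} hold, with an error term $o(n)$, for $d\in\{2,3,4\}$?
\end{question}

\begin{question}
Assume~\eqref{eq_regime}. Is the exponent $2kr/n$ achievable for classical sources over three or more symbols, if every symbol occurs with a frequency bounded away from zero?
\end{question}

\noindent The obstacle in the second question is Fact~\ref{fact_BK}, which has no general counterpart in several variables.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
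\appendix
\section*{Appendix}
\section{Properties of hypergeometric and binomial distributions}

\begin{lemma}\label{lem_bernoulli}
Let $1\leq T\leq n$ and $q=T/N$, and let $\PP[S=s]=\binom ks\binom n{T-s}/\binom NT$. Then $S$ is distributed as a sum of independent Bernoulli variables whose parameters satisfy~\eqref{eq_alphas}.
\end{lemma}
\begin{proof}
The generating polynomial of a hypergeometric distribution has only real zeros~\cite{VM82}. Hence $S$ is a sum of independent Bernoulli variables, with parameters $\alpha_j\in(0,1)$ because $\PP[S=0]>0$. The first two relations in~\eqref{eq_alphas} follow from $\E[S]=kq$ and $\mathrm{Var}[S]=kq(1-q)\frac n{N-1}$.

For the third, let $Q(y):=\E[(-y)^S]$. Its zeros are $y_j=1/\alpha_j-1>0$, and we denote the smallest by $y_*$. The recursion
\begin{align}
(s+1)(n-T+s+1)\,\PP[S=s+1]=(k-s)(T-s)\,\PP[S=s]
\end{align}
translates into $y(1+y)Q''+a(y)Q'+kTQ=0$, where $a(y):=n-T+1-(k+T-1)y$. On $[0,y_*)$, the function $f:=-Q'/Q=\sum_j(y_j-y)^{-1}$ increases to infinity and satisfies
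\begin{align}\label{eq_riccati}
y(1+y)f'=y(1+y)f^2-a(y)f+kT\,.
\end{align}
Suppose that $\max_j\alpha_j>4(k+T)/n$, that is, $(1+y_*)(k+T)<n/4$. On $[0,y_*)$ we then have $a(y)\geq3n/4$ and $y(1+y)\leq n^2/(64kT)$. In particular $f(0)=kT/a(0)<2kT/n$, so $f$ takes the value $2kT/n$ somewhere in $(0,y_*)$. At that point the right-hand side of~\eqref{eq_riccati} is at most $kT(\frac1{16}-\frac32+1)<0$. This contradicts $f'>0$.
\end{proof}

\begin{lemma}\label{lem_interpolation}
For $1/N\leq q\leq1/2$, the function $F_\pi$ defined in~\eqref{eq_F} satisfies $F_\pi(s)\geq-(N+1)(1-q)^k$ for all $s\in\R$.
\end{lemma}
\begin{proof}
We have $F_\pi(s)=\sum_jb_{k,q}(j)\sinc(s-j)$. For $s<0$ this equals
\begin{align}\label{eq_left}
F_\pi(s)=-\frac{\sin\pi s}\pi\int_0^1(1-q-qy)^k\,y^{-s-1}\,\di y\,,
\end{align}
which proves the claim for $s\leq-1$.

Let $y_0:=(1-q)/q\in[1,N]$ and write $\int_0^1=\int_0^{y_0}-\int_1^{y_0}$ in~\eqref{eq_left}. The first part is a beta integral, and the reflection formula for $\Gamma$ gives
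\begin{align}
F_\pi(s)=(1-q)^k\,y_0^{-s}\,\frac{k!}{\Gamma(s+1)\Gamma(k-s+1)}+\frac{\sin\pi s}\pi\int_1^{y_0}(1-q-qy)^k\,y^{-s-1}\,\di y\,.
\end{align}
Both sides are entire in $s$, so the identity holds for all $s$. For $s\geq-1$, the second term has modulus at most $N(1-q)^k$. The first term is nonnegative for $-1\leq s\leq k+1$. For $s>k+1$, the quotient in the first term has modulus $\frac{|\sin\pi s|}\pi\int_0^1y^{s-k-1}(1-y)^k\di y\leq1$, so this term is at least $-(1-q)^k$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\bibitem{BK45} R.~P. Boas and M.~Kac. Inequalities for Fourier transforms of positive functions. \emph{Duke Mathematical Journal}, 12:189--206, 1945.
\bibitem{CKMR07} M.~Christandl, R.~K\"onig, G.~Mitchison, and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Communications in Mathematical Physics}, 273:473--498, 2007.
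\bibitem{DF80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Annals of Probability}, 8:745--764, 1980.
\bibitem{Grigoriev01} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity}, 10:139--154, 2001.
\bibitem{Harrow13} A.~W. Harrow. The church of the symmetric subspace, 2013. arXiv:1308.6595.
\bibitem{KM09} R.~K\"onig and G.~Mitchison. A most compendious and facile quantum de Finetti theorem. \emph{Journal of Mathematical Physics}, 50:012105, 2009.
\bibitem{LPWY16} T.~Lee, A.~Prakash, R.~de~Wolf, and H.~Yuen. On the sum-of-squares degree of symmetric quadratic functions. In \emph{31st Conference on Computational Complexity}, 2016.
\bibitem{MSR26} G.~Mazzola, D.~Sutter, and R.~Renner. Almost-iid information theory, 2026. arXiv:2603.15792.
\bibitem{Renner05} R.~Renner. \emph{Security of quantum key distribution}. PhD thesis, ETH Zurich, 2005. arXiv:quant-ph/0512258.
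\bibitem{Renner07} R.~Renner. Symmetry of large physical systems implies independence of subsystems. \emph{Nature Physics}, 3:645--649, 2007.
\bibitem{VM82} V.~A. Vatutin and V.~G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and Its Applications}, 27:734--743, 1982.
\bibitem{YBD26} L.~Ye, B.~Bergh, and N.~Datta. Quantum de Finetti theorems for states and channels in any distance measure, 2026. arXiv:2609.40343.
\end{thebibliography}

\end{document}
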